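# How Narrow Can a Likelihood Histogram Be? The Price of Detecting Wrong Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional generative models fail to flag wrongly labeled inputs as outliers, because log-likelihood varies more across inputs than across labels. We ask whether this variation is avoidable. For every density $p$ on $\mathbb R^d$ with $\nabla^2\log p\succeq-\sigma^{-2}I$, in particular for arbitrary data observed in Gaussian noise, we prove

$$\operatorname{Var}\log p(X)\ \ge\ \frac{d}{1+N},$$

where $N$ is the entropy power in units of $\sigma^2$. In high dimension, the whole distribution of $\log p(X)$ is at least as dispersed as a normal law with this variance. Both statements are asymptotically sharp for every $N\ge1$.

We deduce that, under label noise, any model that rejects wrong labels by thresholding its likelihood is suboptimal by order $\sqrt d$ nats, and we find the sharp constant. Detection therefore fails for every near-optimal model of every such distribution with bounded bits per dimension.

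## 1 Introduction

A conditional generative model assigns a likelihood to each pair of an input and a label. One would like wrong pairs to score lower than correct ones. Fetaya et al. (2020, Section 4.2) tested this and found that the two histograms of scores nearly coincide, even for an accurate classifier. They explained the result by comparing two scales. Confident classification needs only a small log-likelihood gap between labels, and the observed histogram is much wider than that gap.

The width in this explanation is measured, and it is not clear that it has to be large. A uniform distribution has constant likelihood in every dimension. The piecewise uniform counter-example in the same paper takes only a few likelihood values. Known concentration results for $\log p(X)$ bound the width from above. We therefore ask: *how narrow can the likelihood histogram of high-dimensional data be?*

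We assume only a one-sided smoothness condition, which holds whenever the data contain Gaussian noise. We assume no independence between coordinates, no log-concavity and no moments. The answer has three parts.

**A Sharp Variance Bound** In every dimension, the variance of the log-likelihood is at least $d/(1+N)$. We also bound the height of each histogram bin (Theorem 1).

**The Narrowest Possible Shape** Asymptotically, any two quantiles of the log-likelihood are at least as far apart as those of a normal law with that variance (Theorem 2). A uniform ball with a Gaussian rim attains equality.

**The Likelihood Price of Detection** We determine, to leading order, the least likelihood that a model must give up to detect wrong labels (Theorem 3). Fetaya et al. suggested that likelihood training conflicts with outlier detection. For this detection task, we prove the conflict and quantify it.

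## 2 Narrow Histograms Can Be Ruled Out

**Smooth Data** Call a positive density $p$ on $\mathbb R^d$ *$\sigma$-smooth* if $\log p(x)+|x|^2/(2\sigma^2)$ is convex. This property is also known as semi-log-convexity.

Mixtures of log-convex functions are log-convex, so mixtures of $\sigma$-smooth densities are $\sigma$-smooth. In particular, $\mu*\mathcal N(0,\sigma^2I)$ is $\sigma$-smooth for every probability measure $\mu$. So is every density whose score is $\sigma^{-2}$-Lipschitz.

Throughout, $X\sim p$, logarithms are natural, and

$$\ell(x)=-\log p(x),\qquad N(t)=\frac{e^{2t/d}}{2\pi e\,\sigma^2}.$$

At the entropy $h=\mathbb E\,\ell(X)$, the number $N(h)$ is the entropy power divided by $\sigma^2$. Keeping $N(t)$ bounded means keeping the bits per dimension bounded at resolution $\sigma$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 1.** *Let $p$ be $\sigma$-smooth on $\mathbb R^d$.*

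*(a) If $\mathbb E\,\ell(X)^2<\infty$, then*
$$\operatorname{Var}\ell(X)\ge\frac{d}{1+N(h)},$$
*with equality if and only if $p$ is Gaussian with covariance $\sigma^2I$.*

*(b) For all $t\in\mathbb R$ and $w\ge0$,*
$$\mathbb P\big(t-w\le\ell(X)\le t\big)\le(w+1)\sqrt{\frac{e\,N(t)}{2d}}.$$

For a sense of scale, take $d=3072$, noise of one grey level and an entropy of 3.5 bits per dimension. The standard deviation is then at least 19 nats, whatever the images are. A gap of 14 nats already gives confidence $1-10^{-5}$ among ten classes.

**Why the Histogram Must Spread** Let $v$ be the optimal transport map from $p$ to the standard Gaussian. We use $v$ as a velocity field and move each $x$ to $x+\tau v(x)$. Smoothness makes $v$ Lipschitz. As a result, the move barely changes the distribution when $\tau$ is small compared with $\sigma/\sqrt d$.

The change of variables formula, on the other hand, forces $v$ to have divergence of order $d/\sigma$. The move thus expands volumes, and lowers densities, by a factor exponential in $\sqrt d$. A narrow histogram could not be shifted this far and remain almost unchanged.

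The choice of field matters. The dilation $v(x)=x-\mathbb EX$ gives (a) with the average pixel variance in place of the entropy power. For a pixel standard deviation of 60 grey levels, that bound on the width is below one nat.

**The Whole Shape** A large variance could come from rare inputs. The next result controls all fixed quantiles. In asymptotic statements, $d\to\infty$ along any sequence, the density and $\sigma$ may depend on $d$, the number $\bar N\ge1$ is fixed, and

$$\Delta=\sqrt{\frac{d}{1+\bar N}}.$$

**Theorem 2.** *Fix $a\in\mathbb R$ and $s>0$. Let the densities be $\sigma$-smooth, and suppose that the levels $t_d$ satisfy*
$$\limsup N(t_d)\le\bar N,\qquad \liminf\mathbb P(\ell(X)\le t_d)\ge\Phi(a).$$
*Then*
$$\liminf\mathbb P\big(\ell(X)\le t_d-s\Delta\big)\ge\Phi(a-s).$$

**The Extremal Example** Give a uniform ball the steepest rim that smoothness allows:

$$p^\star(x)\propto\exp\Big(-\frac{(|x|-R)_+^2}{2\sigma^2}\Big),\qquad R=\sigma\sqrt d\,\big(\bar N^{1/2}-\bar N^{-1/2}\big).\tag{1}$$

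**Proposition 1.** *The density $p^\star$ is $\sigma$-smooth. Under it, $N(h)\to\bar N$, and $(\ell(X)-h)/\Delta$ converges to $\mathcal N(0,1)$ in distribution and in all moments.*

Hence the constants in Theorems 1(a) and 2, and the order of Theorem 1(b), cannot be improved for any $\bar N$. If we restrict to Gaussian convolutions, Theorem 1(a) remains asymptotically sharp to within a factor $9/8$ (Appendix D).

## 3 Consequences for the Likelihood Objective

We study the detector of Fetaya et al. Given a joint density $q$ on $\mathbb R^d\times\{1,\dots,C\}$ and a threshold $t$, it accepts $(x,y)$ when $-\log q(x,y)\le t$. With a uniform class prior, this is the same as thresholding $q(x|y)$.

### 3.1 An Exact Model

Let $q$ be the true joint density, with a $\sigma$-smooth input marginal. Let $\tilde Y$ be a wrong label chosen by any rule. A pair can be accepted only if $\ell(X)\le t$. The wrong pair is accepted if $\ell(X)\le t-w$ and $p(\tilde Y|X)\ge e^{-w}$. Theorem 1(b) therefore gives

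$$\mathbb P\big((X,Y)\text{ accepted}\big)-\mathbb P\big((X,\tilde Y)\text{ accepted}\big)\le\mathbb P\big(p(\tilde Y|X)<e^{-w}\big)+(w+1)\sqrt{\frac{eN(t)}{2d}}.$$

At bounded bits per dimension, a constant advantage requires a constant fraction of the wrong labels to have posterior probability $e^{-\Omega(\sqrt d)}$.

### 3.2 The Price of Detection

An inexact model could flatten its histogram or exaggerate its confidence. We now bound the cost of all such strategies together. Let

$$p(x,y)=p(x)\big[(1-\varepsilon)\pi_1(y|x)+\varepsilon\pi_0(y|x)\big],$$

where $\pi_1$ and $\pi_0$ are arbitrary conditional laws of clean and corrupted labels. Write $\mathbb P_1$ and $\mathbb P_0$ for the laws of clean and corrupted pairs. Let $t_\alpha$ be the smallest $t$ with $\mathbb P(\ell(X)\le t)\ge\alpha$, and define

$$\Gamma(\alpha,\beta)=\int_{\Phi^{-1}(\beta)}^{\Phi^{-1}(\alpha)}(\Phi(z)-\beta)\,dz.$$

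**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $0<\beta<\alpha<1$. Suppose that $p(x)$ is $\sigma$-smooth, $\limsup N(t_\alpha)\le\bar N$ and $\log C=o(\sqrt d)$. If a model $q$, at some threshold, accepts clean pairs with probability at least $\alpha$ and corrupted pairs with probability at most $\beta$, then*

$$\mathrm{KL}\big(p(x,y)\,\|\,q(x,y)\big)\ge\big(\varepsilon\,\Gamma(\alpha,\beta)-o(1)\big)\sqrt{\frac d{1+\bar N}}.$$

*The bound is attained when the inputs follow (1), the clean label is a function of $x$, and corrupted labels always differ from it. The attaining model has the exact input marginal.*

For example, $\Gamma(0.95,0.05)\approx1.48$.

Suppose now that $N(\ell(X))$ is bounded in probability and $\mathrm{KL}(p\|q)+\log C=o(\sqrt d)$. Then the two histograms merge:

$$\sup_t\big|\mathbb P_1(-\log q\le t)-\mathbb P_0(-\log q\le t)\big|\longrightarrow0.$$

Indeed, if they did not, fixed numbers $\beta<\alpha$ would separate the two acceptance rates along a subsequence. This contradicts Theorem 3, applied with the roles of $\pi_0$ and $\pi_1$ exchanged if necessary. It follows that two-sided typicality tests on this score fail as well.

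## 4 Related Work

Fetaya et al. (2020) construct one distribution and one near-optimal model with undetectable adversarial examples. Their treatment of wrong labels rests on the measured width of the histogram. Theorem 3 covers all near-optimal models of a large class of distributions. Le Lan and Dinh (2021) and Zhang et al. (2021) give other limits of density-based outlier detection, based on reparametrization and on the choice of outlier distribution. Ardizzone et al. (2020) train generative classifiers on inputs with added Gaussian noise, so their training distribution is smooth in our sense.

The quantity $\operatorname{Var}\ell(X)$ is called the varentropy. For log-concave densities, Bobkov and Madiman (2011) proved that it is $O(d)$. The sharp upper bound $d$ is due to Nguyen and to Wang; see Fradelizi et al. (2016). Theorem 1(a) is a sharp inequality in the opposite direction under the opposite curvature condition. We know of no earlier lower bound in terms of entropy power. Its Cauchy–Schwarz step is a classical Cramér–Rao argument, as in Cacoullos (1982).

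The closest mathematical work is that of Eldan and Lee (2018) and Lehec (2016) on Talagrand's convolution conjecture; see Chen (2025) and Shaposhnikov (2026) for later developments. For semi-log-convex densities, Eldan, Lee and Lehec prove dimension-free anti-concentration of $\log(p/\gamma)(X)$ at high levels, where $\gamma$ is the Gaussian density. That statistic differs from $\log p(X)$ by a quadratic term, which can itself fluctuate on the scale $\sqrt d$. When $p=\gamma$, for instance, it is constant. Our bounds concern $\log p(X)$ itself and strengthen with the dimension. We borrow their idea of moving mass between likelihood levels by a small perturbation controlled by a one-sided Hessian bound.

Melbourne and Roberto (2023) and De Philippis and Shenfeld (2024) use contraction of transport maps to prove majorization, which compares entropies. Rioul (2019) uses transport to prove the varentropy upper bound. Here the transport map serves as a direction of perturbation and yields lower bounds on fluctuations.

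## 5 Conclusion

The likelihood histogram of smooth data has a minimum width, determined by the dimension and the entropy power. Under label noise, a likelihood threshold can overcome this width only if the model gives up order $\sqrt d$ nats.

The conclusion concerns a single threshold on the joint score. It does not rule out detection through $q(y|x)$. Some regularity is also necessary: for uniform inputs, deterministic clean labels and a flip rate below one half, the exact model detects every flipped label. Uniformly dequantized data do not satisfy our assumption unless further noise is added. Finally, among Gaussian convolutions we determine the best variance constant only to within the factor $9/8$.

## A Moving Along the Transport Map

Replacing $X$ by $X/\sigma$, we assume $\sigma=1$ in all proofs. Functions inside an expectation are evaluated at $X$ unless stated otherwise.

The function $\ell$ is locally Lipschitz. At every point $x$ where it is differentiable,

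$$\ell(x+z)\le\ell(x)+\langle\nabla\ell(x),z\rangle+|z|^2/2\qquad\text{for all }z.\tag{2}$$

We use the following form of Caffarelli's contraction theorem (Caffarelli, 2000; see De Philippis and Shenfeld, 2024, Theorem 1.2). *If $e^{-\ell}$ is a probability density of full support and $\nabla^2\ell\preceq I$ in the sense of distributions, then the Brenier map $v$ from this density to the standard Gaussian density $\gamma$ is 1-Lipschitz.*

Here $v$ is the gradient of a convex function and $v(X)\sim\gamma$. With $B=\nabla v$, the equation $p=\gamma(v)\det B$ holds almost everywhere (McCann, 1997). Thus $B$ is almost everywhere symmetric with eigenvalues in $(0,1]$, and

$$(\det B)^{-2/d}=N(\ell)\,e^{1-|v|^2/d}.\tag{3}$$

Define

$$D=\operatorname{tr}B\in(0,d],\qquad S=D-\langle\nabla\ell,v\rangle,\qquad K=|v|^2+\|B\|_F^2.$$

For $|\tau|\le1/2$, the map $T_\tau=\mathrm{id}+\tau v$ is a bi-Lipschitz bijection of $\mathbb R^d$. The vector $X_\tau=T_\tau^{-1}(X)$ therefore has density $p_\tau=(p\circ T_\tau)\det(I+\tau B)$.

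**Lemma 1.** *For $|\tau|\le1/2$, almost everywhere,*
$$p_\tau\ge p\,\exp\Big(\tau S-\frac{\tau^2K}{2(1-|\tau|)}\Big).\tag{4}$$
*Moreover, $\mathbb E|\nabla\ell|^2\le d$, $\mathbb ES=0$ and $\mathbb ES^2\le\mathbb EK\le2d$. Every locally Lipschitz vector field $u$ with $\mathbb E|u|^2+\mathbb E|\operatorname{div}u|<\infty$ satisfies*
$$\mathbb E\operatorname{div}u=\mathbb E\langle\nabla\ell,u\rangle.\tag{5}$$

*Proof.* For (4), apply (2) with $z=\tau v(x)$. Then apply
$$\log(1+\tau\lambda)\ge\tau\lambda-\frac{\tau^2\lambda^2}{2(1-|\tau|)}$$
to each eigenvalue $\lambda$ of $B$.

Next take $z=\pm\tau e_i$ in (2), exponentiate and integrate. This gives $\mathbb E\cosh(\tau\partial_i\ell)\le e^{\tau^2/2}$. Letting $\tau\to0$ gives $\mathbb E(\partial_i\ell)^2\le1$.

For (5), let $\chi$ be a smooth compactly supported function equal to one near the origin. The integral of $\operatorname{div}(\chi(x/n)\,p\,u)$ is zero, and dominated convergence applies as $n\to\infty$. Taking $u=v$ shows that $\mathbb ES=0$.

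Finally, let $Z_\tau$ be the exponent in (4). Since $\mathbb Ee^{Z_\tau}\le1$,
$$\mathbb E\big[e^{Z_\tau}-1-Z_\tau\big]\le\frac{\tau^2\,\mathbb EK}{2(1-|\tau|)}.$$
The integrand is nonnegative, and after division by $\tau^2$ it tends to $S^2/2$. Fatou's lemma gives $\mathbb ES^2\le\mathbb EK$. Also $\mathbb EK=d+\mathbb E\|B\|_F^2\le2d$. ∎

Let $f$ be bounded, continuous and piecewise linear with finitely many pieces. Taking $u=f(\ell)v$ in (5) gives

$$\mathbb E[f(\ell)S]=-\mathbb E[f'(\ell)(D-S)].\tag{6}$$

We may assign $f'$ arbitrary values at finitely many points. This is because $\nabla\ell$, and hence $D-S$, vanishes almost everywhere on each level set of $\ell$.

The next lemma rests on a refinement of the AM–GM inequality of the kind proved by Cartwright and Field (1978).

**Lemma 2.** *Let $\lambda\in(0,1]$ be random with $\mathbb E\log\lambda>-\infty$. Then*
$$1+\mathbb E\lambda^2\le(\mathbb E\lambda)^2\big(1+e^{-2\mathbb E\log\lambda}\big),$$
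*with equality only if $\lambda$ is almost surely constant.*

*Proof.* Put $m=\mathbb E\lambda$. Since $(\log)''\le-1$ on $(0,1]$,
$$\log\lambda\le\log m+\frac{\lambda-m}m-\frac{(\lambda-m)^2}2.$$
Taking expectations gives $m^2e^{-2\mathbb E\log\lambda}\ge e^{\operatorname{Var}\lambda}\ge1+\operatorname{Var}\lambda$. The last inequality is strict unless the variance is zero. Now add $m^2$. ∎

## B Proof of Theorem 1

**Part (a).** In (6), let $f$ be the truncation of the identity to $[-n,n]$, and let $n\to\infty$. This gives $\operatorname{Cov}(\ell,S)=-\mathbb ED$.

Let $\lambda$ be a uniformly chosen eigenvalue of $B(X)$. Taking logarithms and expectations in (3) gives $e^{-2\mathbb E\log\lambda}=N(h)$. By Cauchy–Schwarz and Lemmas 1 and 2,

$$\operatorname{Var}\ell\ge\frac{(\mathbb ED)^2}{\mathbb EK}=\frac{d\,(\mathbb E\lambda)^2}{1+\mathbb E\lambda^2}\ge\frac d{1+N(h)}.$$

If equality holds, $\lambda$ is constant. Then $v$ is affine and $p$ is Gaussian with covariance $\lambda^{-2}I$. For this density $\operatorname{Var}\ell=d/2$ and $N(h)=\lambda^{-2}$, so equality holds exactly when $\lambda=1$.

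**Part (b).** Take $f(r)=\min\{(r-t+w)_+,w\}$, with $f'=\mathbf 1_{[t-w,t]}$. The function $f'-f$ takes values in $[-w,1]$. Using (6) and $\mathbb ES=0$,

$$\mathbb E\big[D\,\mathbf 1_{\{t-w\le\ell\le t\}}\big]=\mathbb E\big[(f'-f)(\ell)\,S\big]\le\frac{w+1}2\,\mathbb E|S|\le\frac{w+1}2\sqrt{2d}.$$

On $\{\ell\le t\}$, the AM–GM inequality and (3) give $D\ge d(\det B)^{1/d}\ge d/\sqrt{eN(t)}$. Dividing proves the claim. ∎

## C Proof of Theorem 2

We estimate in two ways the time that the curve $\tau\mapsto X_\tau$ spends near a likelihood level. We first show that $\ell$ is nearly linear along this curve.

**Lemma 3.** *For $0<|\tau|\le1/2$, with absolute implied constants,*
$$\mathbb E\big|\ell(X_\tau)-\ell(X)+\tau D(X)\big|=O\big(|\tau|\sqrt d+\tau^2d\big),$$
$$\mathbb E\big|D(X_\tau)-D(X)\big|=O\big(\sqrt d+|\tau|d\big).$$

*Proof.* Let $u=v\circ T_\tau^{-1}$, so that $X_\tau=X-\tau u(X)$. Since $v$ is 1-Lipschitz, $|u-v|\le|\tau||u|$. Hence $|u|\le2|v|$ and $|u-v|\le2|\tau||v|$. Also, $\nabla u(X)$ equals $B(I+\tau B)^{-1}$ evaluated at $X_\tau$.

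Put $L=\log\det(I+\tau B(X_\tau))$. Expanding in each eigenvalue gives

$$L=\tau D(X_\tau)+O(\tau^2d)=\tau\operatorname{div}u(X)+O(\tau^2d).\tag{7}$$

Define
$$\Lambda=\log\frac{p_\tau}{p}(X_\tau)=\ell(X_\tau)-\ell(X)+L,$$
$$\rho=\ell(X)-\tau\langle\nabla\ell(X),u(X)\rangle+\frac{\tau^2}2|u(X)|^2-\ell(X_\tau).$$
By (2), $\rho\ge0$. Also $\mathbb E\Lambda=\mathrm{KL}(p_\tau\|p)\ge0$. By (5) and (7),
$$\mathbb E[\Lambda+\rho]=\mathbb E\Big[L-\tau\langle\nabla\ell,u\rangle+\frac{\tau^2}2|u|^2\Big]=O(\tau^2d).$$
So each of $\mathbb E\Lambda$ and $\mathbb E\rho$ is $O(\tau^2d)$.

Now write $\langle\nabla\ell,u\rangle=D-S+\langle\nabla\ell,u-v\rangle$. Lemma 1 gives $\mathbb E|S|\le\sqrt{2d}$ and $\mathbb E|\langle\nabla\ell,u-v\rangle|\le2|\tau|d$. Substituting into the definition of $\rho$ proves the first estimate.

For the second, $\log r\le r-1$ and Pinsker's inequality give
$$\mathbb E\Lambda_-\le\int(p-p_\tau)_+\le\sqrt{\mathbb E\Lambda/2}.$$
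Thus $\mathbb E|\Lambda|=O(|\tau|\sqrt d+\tau^2d)$. By (7), the first estimate also holds with $D(X_\tau)$ in place of $D(X)$. Subtract the two versions and divide by $|\tau|$. ∎

The normal law enters through an elementary inequality. Define

$$H_M(\xi)=\int_0^Me^{r\xi-r^2/2}dr,\qquad c_+(z)=\varphi(z)+z\Phi(z),\qquad c_-(z)=c_+(-z).$$

Both $c_\pm$ are positive, since $c_+(z)=\int_{-\infty}^z\Phi$. They satisfy

$$c_+(z)\Phi(-z)+c_-(z)\Phi(z)=\varphi(z).\tag{8}$$

**Lemma 4.** *For each compact interval $J$ and each $\delta>0$, there is an $M$ such that*
$$c_+(z)H_M(\xi)+c_-(z)H_M(-\xi)\ge1-\delta\qquad\text{for all }z\in J,\ \xi\in\mathbb R.$$

*Proof.* We have $H_\infty=\Phi/\varphi$ and
$$c_+(z)\Phi(\xi)+c_-(z)\Phi(-\xi)-\varphi(\xi)=\int_{-\xi}^z(z-r)\varphi(r)\,dr\ge0.$$
This proves the inequality for $M=\infty$ and $\delta=0$.

For large $|\xi|$, the choice $M=1$ already suffices, because $H_1(|\xi|)\to\infty$ and $c_\pm$ are bounded away from zero on $J$. On the remaining compact range of $\xi$, the functions $H_M$ increase uniformly to $H_\infty$. ∎

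**Proof of Theorem 2.** Let $k=d^{1/3}$ and $\psi(r)=(k-|r|)_+/k^2$. This is a probability density, bounded by $1/k$, with Lipschitz constant $1/k^2$. Let $\Psi$ be its distribution function and put $F(t)=\mathbb E\,\Psi(t-\ell)$. Then

$$F'(t)=\mathbb E\,\psi(t-\ell),\qquad F(t-k)\le\mathbb P(\ell\le t)\le F(t+k).\tag{9}$$

Fix $\delta\in(0,1)$ and $J=[a-s-1,a+1]$, and take $M$ from Lemma 4. For $t\le t_d+k$ and large $d$, define

$$A_\pm=\int_0^{M/\sqrt d}\mathbb E\big[D(X_{\pm\tau})\,\psi\big(t-\ell(X_{\pm\tau})\big)\big]\,d\tau.$$

All error terms below are uniform in such $t$.

*Step 1: upper bounds on $A_\pm$.* Replace the quantity inside the expectation by $D(X)\,\psi(t-\ell(X)\pm\tau D(X))$. By Lemma 3 and $D\le d$, this changes the expectation by $O_M(\sqrt d/k+d/k^2)$. It therefore changes $A_\pm$ by $O_M(d^{-1/6})$.

Extend the integral to all $\tau>0$ and substitute $r=\tau D(X)$. We obtain

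$$A_+\le1-F(t)+o(1),\qquad A_-\le F(t)+o(1).\tag{10}$$

*Step 2: lower bounds on $A_\pm$.* Let $G$ be the event $\big||v|^2-d\big|\le d^{3/4}$. Since $|v(X)|^2\sim\chi_d^2$, we have $\mathbb P(G^c)\le2/\sqrt d$.

Consider a point of $G$ with $\psi(t-\ell)>0$. There $\ell\le t_d+2k$, so (3) gives $(\det B)^{-2/d}\le\bar N+o(1)$. Apply Lemma 2 to the eigenvalues of $B$ at this point:

$$d+\|B\|_F^2\le\big(1+\bar N+o(1)\big)\frac{D^2}d=(1+o(1))\frac{D^2}{\Delta^2}.$$

At the same point, $K\le(1+d^{-1/4})(d+\|B\|_F^2)$. Hence there are deterministic $\eta_d\to0$ such that $\kappa=(1+\eta_d)D/\Delta$ satisfies

$$\kappa^2\ge d,\qquad\kappa^2\ge\frac K{1-M/\sqrt d}$$

at almost every such point. Apply (4) and substitute $r=\kappa\tau$. This gives

$$A_\pm\ge\mathbb E\Big[\mathbf 1_G\,\psi(t-\ell)\,D\int_0^{M/\sqrt d}e^{\pm\tau S-\tau^2\kappa^2/2}d\tau\Big]\ge\frac{\Delta}{1+\eta_d}\,\mathbb E\big[\mathbf 1_G\,\psi(t-\ell)\,H_M(\pm S/\kappa)\big].\tag{11}$$

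*Step 3: a differential inequality.* Put $z(t)=\Phi^{-1}(F(t))$ and suppose that $z(t)\in J$. Add the two cases of (11) with weights $c_\pm(z(t))$, and apply Lemma 4. The omitted event contributes at most $\Delta\,\mathbb E[\mathbf 1_{G^c}\psi(t-\ell)]\le2/k$. Using (10) and (8) for the upper bound, we get

$$\frac{1-\delta}{1+\eta_d}\Big(\Delta F'(t)-\frac2k\Big)\le c_+A_++c_-A_-\le\varphi(z(t))+o(1).$$

Now $F'=\varphi(z)z'$, and $\varphi$ is bounded away from zero on $J$. Therefore $\Delta z'(t)\le(1-\delta)^{-1}+o(1)$ whenever $z(t)\in J$.

It follows that the truncation of $z$ to $J$ is Lipschitz on $(-\infty,t_d+k]$, with constant $((1-\delta)^{-1}+o(1))/\Delta$. By (9), $\liminf z(t_d+k)\ge a$. Since $k=o(\Delta)$, for all sufficiently small $\delta$,

$$\liminf z(t_d-s\Delta-k)\ge a-\frac s{1-\delta}.$$

Apply (9) once more and let $\delta\to0$. ∎

## D Analytical Extremal Examples

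**Proof of Proposition 1.** The function
$$\frac{|x|^2}2-\frac{(|x|-R)_+^2}2=\max_{|y|\le R}\Big(\langle x,y\rangle-\frac{|y|^2}2\Big)$$
is convex, so $p^\star$ is 1-smooth.

Put $r_0=\sqrt{\bar Nd}$ and $m=r_0-R=\sqrt{d/\bar N}$. The density of $U=|X|-r_0$ is proportional to

$$g_d(u)=\exp\Big((d-1)\log\big(1+\tfrac u{r_0}\big)-\tfrac12(u+m)_+^2+\tfrac12m^2\Big),\qquad u>-r_0.$$

Since $d/r_0=m$, we have $g_d(u)\to\exp(-(1+1/\bar N)u^2/2)$ for each $u$. The functions $g_d$ are log-concave with $g_d(0)=1$. Their convergence at $\pm1$ therefore gives a common exponentially decaying upper bound for large $d$. Hence $U$ converges to $\mathcal N(0,\bar N/(1+\bar N))$ in distribution and in all moments.

Let $\ell_0$ be the value of $\ell$ at radius $r_0$. Then $|\ell(X)-\ell_0-mU|\le U^2/2$. Because $m^2\bar N/(1+\bar N)=\Delta^2$, this proves the stated convergence of $(\ell-h)/\Delta$. It also shows that $h=\ell_0+o(\sqrt d)$.

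Finally, normalization and Stirling's formula give
$$\ell_0=\log\Big(|\mathbb S^{d-1}|\,r_0^{d-1}\int g_d\Big)=\frac d2\log(2\pi e\bar N)+O(\log d).$$
Thus $N(h)\to\bar N$. ∎

**Gaussian Convolutions** Let $X$ be a uniform point on the sphere of radius $\sqrt{d(\bar N-1)}$ plus standard Gaussian noise. Let $g$ be the density of $\mathcal N(0,\bar NI)$. For fixed $\bar N$, the ratio $p/g$ is bounded above uniformly in $x$ and in large $d$ (MolavianJazi and Laneman, 2015).

Also $\mathbb P(\log(p/g)<-r)\le e^{-r}$, so $\log(p/g)(X)$ is bounded in $L^2$. Up to this term, $\ell(X)$ equals $|X|^2/(2\bar N)+\frac d2\log(2\pi\bar N)$. The variable $|X|^2$ has mean $d\bar N$ and variance $d(4\bar N-2)$. Therefore $N(h)\to\bar N$ and

$$\frac{\operatorname{Var}\ell}{\Delta^2}\longrightarrow\frac{(2\bar N-1)(1+\bar N)}{2\bar N^2}=1+\frac{\bar N-1}{2\bar N^2}\le\frac98.$$

## E Proof of Theorem 3

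Write $a=\Phi^{-1}(\alpha)$ and $b=\Phi^{-1}(\beta)$.

**Lower Bound** We may assume that the divergence is finite. For $(X,Y)\sim p$, put $W=-\log q(X,Y)-\ell(X)$. A pair is accepted exactly when $\ell+W\le t$. We have

$$\mathbb Ee^{-W}=\sum_y\int p(y|x)\,q(x,y)\,dx\le1,\qquad\mathbb EW=\mathrm{KL}(p\|q)+H(Y|X).$$

The first inequality gives $\mathbb P(W<-r)\le e^{-r}$, and hence $\mathbb EW_-\le1$. Consequently

$$\varepsilon\,\mathbb E_0W_+\le\mathbb EW_+\le\mathrm{KL}(p\|q)+\log C+1.\tag{12}$$

Take $r=\log d$. The acceptance rate of clean pairs implies
$$\alpha\le\mathbb P(\ell\le t+r)+\mathbb P_1(W<-r)\le\mathbb P(\ell\le t+r)+\frac1{(1-\varepsilon)d}.$$
Thus $t'=\min\{t+r,t_\alpha\}$ satisfies both hypotheses of Theorem 2.

A corrupted pair with $\ell\le t'-s\Delta$ is either accepted or has $W+r>s\Delta$. The input has the same law under $\mathbb P_0$ and $\mathbb P$. Theorem 2 therefore gives, for each $s>0$,
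$$\liminf\mathbb P_0(W+r>s\Delta)\ge\Phi(a-s)-\beta.$$
Integrate over $0<s<a-b$. By Fatou's lemma and $r=o(\Delta)$,
$$\liminf\frac{\mathbb E_0W_+}{\Delta}\ge\int_0^{a-b}\big(\Phi(a-s)-\beta\big)\,ds=\Gamma(\alpha,\beta).$$
Together with (12), this proves the bound.

**Attainment** Let $y^\star(x)$ be the clean label. Set

$$t=t_\alpha-\log(1-\varepsilon),\qquad\omega(x)=(t+1-\ell(x))\,\mathbf 1_{\{t_\beta\le\ell(x)\le t\}}.$$

For $y\ne y^\star(x)$, let $q(x,y)=e^{-\omega(x)}p(x,y)$. Assign the rest of $p(x)$ to $y^\star(x)$. Then $q(x)=p(x)$ and
$$q(x,y^\star(x))\ge p(x,y^\star(x))=(1-\varepsilon)p(x).$$

Every clean pair with $\ell\le t_\alpha$ is accepted, and this event has probability at least $\alpha$. A corrupted pair has score at least $\ell+\omega$. It can therefore be accepted only if $\ell<t_\beta$, which has probability at most $\beta$.

Clean pairs contribute a nonpositive amount to the divergence, so $\mathrm{KL}(p\|q)\le\varepsilon\,\mathbb E\omega$. Under $p^\star$, Proposition 1 gives $(t_\alpha-h)/\Delta\to a$ and $(t_\beta-h)/\Delta\to b$. In particular, $N(t_\alpha)\to\bar N$ and $\omega/\Delta$ is uniformly bounded. Hence

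$$\frac{\mathbb E\omega}\Delta\longrightarrow\int_b^a(a-z)\varphi(z)\,dz=\Gamma(\alpha,\beta),$$

which matches the lower bound. ∎
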